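# Noise-Independent Stopping Rules for Finite-Difference Minimization of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which convex functions can be minimized from a number of noisy measurements that is fixed in advance and does not grow with the noise. For convex polynomials of degree $m$ in $n$ variables, the number needed to reduce the optimality gap by a factor $\alpha$ is shown to be $\min\{\log\log(1/\alpha),\binom{n+m}{n}\}$, up to factors polynomial in both $n$ and $m$. It is independent of the coefficients, the initial candidate, the noise variance, the absolute tolerance, and the confidence level. The Hessian may be singular at the minimizer. Conversely, a closed affine-invariant cone of convex functions either consists of polynomials of bounded degree or requires a number of measurements at least proportional to the noise variance.

## 1 Introduction

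Finite-difference stochastic approximation (FDSA) [1] minimizes an *unknown* function from noisy measurements, and its user has to decide when to stop. Wada and Fujisaki [2] gave a number of iterations that is known before the experiment, is valid for every initial candidate, and is polynomial in the problem size (see also [3]). Their objective is a quadratic with Hessian between $I/2$ and $I$, and they raised the question of nonquadratic convex objectives. Other stopping rules monitor the trajectory of a stochastic gradient method [4]. For general convex functions with known bounds, accuracy $\beta$ costs about $\mathrm{poly}(n)/\beta^2$ measurements [5–7].

This paper gives a rule with the three properties of [2] for all convex polynomials, without any curvature bound. Its length is polynomial in the dimension and the degree, doubly logarithmic in the relative accuracy, and independent of the noise. We prove that this length is optimal up to polynomial factors. We also prove that, among closed affine-invariant cones, only those made of polynomials of bounded degree admit a noise-independent rule.

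When the degree is fixed, one can simply identify the objective by interpolation. The difficulty is that the number of coefficients is exponential in general, so almost all of them must remain unknown. The closest earlier result is that of Slot, Steurer, and Wiedmer [8], who minimize an explicitly given convex polynomial in time polynomial in its bit length and the logarithm of the inverse accuracy. Global linear rates are known for convex quartics [9]. The superlinear methods of [10, 11] use full derivative tensors and assume uniform convexity or a nonsingular Hessian. A global doubly logarithmic bound for univariate root finding is due to Renegar [12].

Several of our ingredients have precedents. High-order differences go back to Fabian [13], and the benefit of distant measurements for quadratics appears in [14]. We extend conjugate directions [15] to higher degree and combine them with parametric search [18]. Adapted boxes and weighted homogeneous models of convex functions come from the theory of convex domains of finite type [16, 17]. Our long step is related to deflation of singular equations [19] and to the crossing of straight parts of a central path [20]. Lower bounds by perturbations that vanish at past measurement points appear in [21].

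Section 2 states the results. Section 3 constructs the rule, and Section 4 proves the lower bounds. Sections 5 and 6 contain examples and closing comments.

## 2 Problem Settings and Main Results

Let $f:\mathbb R^n\to\mathbb R$ be an unknown convex function with a minimizer $x^*$, and put $f^*=f(x^*)$. At points $z_k\in\mathbb R^n$ of our choice we observe
$$y_k=f(z_k)+\epsilon_k,\qquad \mathbb E[\epsilon_k^2]\le\sigma^2,\tag{1}$$
where $\sigma$ is known. Nothing else is assumed about the noise. A *rule of length $\bar k$* is a possibly randomized algorithm that receives an initial candidate $x_1$, makes at most $\bar k$ adaptive measurements, and returns a point $\hat x$.

For even $m\ge2$, let $\mathcal P_m$ be the set of convex polynomials of degree at most $m$. The symbol $\log$ means $\log_2$, and $C$ denotes absolute constants.

**Theorem 1** Given $\alpha\in(0,1/4]$, $\beta>0$, and $\gamma\in(0,1)$, let
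$$\bar k\ge (nm)^C\min\{\tau_1,\tau_2\},\qquad \tau_1\doteq\log\log\frac1\alpha,\qquad \tau_2\doteq\binom{n+m}{n}.\tag{2}$$
There is a deterministic rule of length $\bar k$ such that, for every $f\in\mathcal P_m$ with a minimizer $x^*$ and every $x_1\in\mathbb R^n$,
$$\mathbb P\big(f(\hat x)-f^*\le\alpha\,(f(x_1)-f^*)+\beta R_*\big)\ge1-\gamma,\tag{3}$$
where $R_*\doteq\max\{1,\|x_1-x^*\|_2^m\}$.

The rule does not know $R_*$, and $\beta$ can be made arbitrarily small without changing $\bar k$. Some factor like $R_*$ is unavoidable. Indeed, under Gaussian noise a given rule cannot distinguish the univariate quadratics $2\beta(\varepsilon x\pm1)^2$ as $\varepsilon\to0$.

Curvature information turns (3) into the guarantee of [2].

**Corollary 1** Suppose also that $f(x)-f^*\ge\lambda\|x-x^*\|_2^2$ for all $x$ and $f(x_1)-f^*\le\kappa\lambda\|x_1-x^*\|_2^2$, with known $\lambda>0$ and $\kappa\ge1$. Then a rule of length $(nm)^C\log\log(\kappa/\alpha)$ achieves
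$$\mathbb P\big(\|\hat x-x^*\|_2\le\alpha\|x_1-x^*\|_2+\beta\big)\ge1-\gamma .$$

The next theorem shows that (2) is also necessary.

**Theorem 2** Let $\gamma\le1/4$. Even if $\sigma=0$, every rule with the guarantee of Theorem 1 satisfies
$$\bar k\ge\min\Big\{\frac{\tau_1}{\log(2nm)}-C,\ \frac{m}{n+m}\,\tau_2\Big\}.$$

At least one measurement is always needed. Hence the optimal length is $\min\{\tau_1,\tau_2\}$ within a factor $(nm)^C$.

Call a set $\mathcal F$ of convex functions $\mathbb R^n\to\mathbb R$ an *invariant class* if it is closed under sums, positive multiples, invertible affine changes of variables, and finite pointwise limits. Such a class describes the form of the objective without fixing an origin or units. Examples are $\mathcal P_m$, the set of all convex functions, and the classes generated by $|a^Tx|^3$ or by $\exp(a^Tx)$.

**Theorem 3** Let $\mathcal F$ be an invariant class that is contained in no $\mathcal P_m$. There is $a_{\mathcal F}>0$ with the following property. Let the noise be independent $N(0,\sigma^2)$ and let $\alpha,\gamma\le1/4$. If a rule achieves (3) with $R_*=1$ for all $f\in\mathcal F$ having a minimizer within distance one of $x_1$, then
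$$\bar k\ge a_{\mathcal F}\,\frac{\sigma^2}{\beta^2}\,\ln\frac1{4\gamma}.$$

By Theorems 1 and 3, *an invariant class admits rules whose length is bounded independently of the noise level if and only if it consists of polynomials of bounded degree.*

## 3 Proof of Theorem 1

In all proofs, $c$ denotes a number in $[1,(nm)^C]$ that is computable from $n$ and $m$ and may change between occurrences. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $e_i$ for the unit vectors, and $Q=[-1,1]^n$. For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients.

Lagrange interpolation on equally spaced grids gives
$$\|p\|_1\le2^c\max_Q|p|,\qquad \|\psi\|_1\le2^c\max_{0\le j\le nm}\Big|\psi\Big(\frac j{nm}\Big)\Big|\tag{4}$$
for $p$ of degree at most $m$ and univariate $\psi$ of degree at most $nm$. Interpolation also recovers the restriction of $p$ to a line or a plane, and hence its gradient at a point, from $c$ values.

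We will use only differences of values, so we may assume $x_1=0$ and $f(0)=0$. Put $\mu=\beta/3$ and
$$F(x)=f(x)+\mu(\|x\|_2^2+\|x\|_2^m),\qquad G(x)=F(x)-\min F .$$
Since $f^*\le\min F\le f^*+2\mu R_*$, the inequality in (3) follows from
$$G(\hat x)\le\max\{\alpha G(0),\ \mu R_*\}.\tag{5}$$

Lemmas 1–3 hold for any strongly convex $F\in\mathcal P_m$ and use exact values, which we call *evaluations*. Lemma 4 treats the noise. Let $x^\circ$ be the minimizer of $F$, and put
$$K_s=\{h:G(x^\circ+h)\le2^s\},\qquad V(s)=\log\operatorname{vol}K_s .$$
For $\eta\ge1$, a matrix $B$ is an *$\eta$-frame* of $K_s$ if $2^{-\eta}BQ\subset K_s\subset2^\eta BQ$. In that case (4) gives
$$\|G(x^\circ+B\,\cdot)\|_1\le2^{s+c\eta}.\tag{6}$$
All procedures below return the current point if its gradient vanishes or if they meet a division by zero.

The first lemma removes every dependence on conditioning.

**Lemma 1** Let $G(x)>0$. Each of the following takes $c$ evaluations.

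(a) Finding $t$ with $G(x)\le t\le2^cG(x)$.

(b) Given $t\ge G(x)$, finding a $c$-frame of $K_{\log t}$.

(c) Finding $x'$ with $G(x')\le G(x)/8$. We call this a *short step*.

*Proof:* Fix any $t>0$, and let $D(h)=F(x+h)-F(x)-\nabla F(x)^Th$. Start with $b_j=e_j$. At stage $i=1,\dots,n$, compute
$$D(\tau b_i)=\sum_{k=2}^m a_{ik}\tau^k,\qquad \lambda_i=\min_{k:\,a_{ik}\ne0}(t/|a_{ik}|)^{1/k},$$
and let $d_i$ be any minimizing index. Let $L_i(h)$ be the coefficient of $\tau^{d_i-1}$ in $h^T\nabla D(\tau b_i)$, so that $L_i(b_i)=d_ia_{id_i}\neq0$. From each $b_j$ with $j>i$, subtract the multiple of $b_i$ that makes $L_i(b_j)=0$. Later stages preserve these relations.

Put $B=[\lambda_1b_1\ \cdots\ \lambda_nb_n]$, $p(y)=D(By)/t$, and $\xi=B^T\nabla F(x)/t$. Then
$$F(x+By)-F(x)=t\,(\xi^Ty+p(y)).$$
We claim that
$$\|p\|_1\le2^c,\qquad p(y)\ge2^{-c}\|y\|^2-1.\tag{7}$$
The coefficient of each $y_i^k$ has modulus at most one, so $p(\pm e_i)\le m$. Convexity gives $0\le p\le m$ on $Q/n$, and (4) gives the first claim.

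Suppose $p(y)\le1$. Then $0\le p(\tau y)\le1$ for $\tau\in[0,1]$, so $p(-y)\le2^c$ by (4). For $z\in Q$, convexity yields
$$\pm y^T\nabla p(z)\le p(\pm y)-p(z)+z^T\nabla p(z)\le2^c .$$
Thus all coefficients of $z\mapsto y^T\nabla p(z)$ have modulus at most $2^c$. The coefficient of $z_i^{d_i-1}$ is $(Hy)_i$, where $H_{ij}=\lambda_i^{d_i-1}\lambda_jL_i(b_j)/t$. The matrix $H$ is triangular, with $|H_{ii}|=d_i$ and $|H_{ij}|\le m\|p\|_1$. By Cramer's rule, $\|y\|<R$ for some $R=2^c$.

Now let $\|y\|\ge R$. The polynomial $\tau\mapsto p(\tau y)$ has no constant or linear term and takes values in $[0,p(y)]$ on $[0,1]$. Hence
$$1<p(Ry/\|y\|)\le2^c(R/\|y\|)^2p(y),$$
which proves (7).

Using $p(\tau e_i)\le m\tau^2$ for $|\tau|\le1$, and using (7), respectively, we obtain
$$\|\xi\|\ge1\ \Rightarrow\ G(x)\ge t/(4m),\qquad\quad \|\xi\|\le1\ \Rightarrow\ G(x)\le2^ct.\tag{8}$$

(a) We run the construction simultaneously for all $t$ in an interval $(t_-,t_+)$, initially $(0,\infty)$. The vector $b_i$ depends on $t$ only through $d_1,\dots,d_{i-1}$. Once these are constant, $d_i$ can change only where two of the functions $(t/|a_{ik}|)^{1/k}$ cross, that is, at no more than $m^2$ points. For each such point still in the interval, run the whole construction there. Make the point the new $t_-$ if $\|\xi\|\ge1$, and the new $t_+$ otherwise.

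After at most $nm^2$ runs, one choice of all $b_i,d_i$ is valid on $[t_-,t_+]\cap(0,\infty)$, and $t_-/(4m)\le G(x)\le2^ct_+$. For this choice $\xi_i$ is a constant multiple of $t^{1/d_i-1}$. So $\|\xi\|$ decreases in $t$ and equals one at exactly one point of $(0,\infty)$. Let $t_0$ be the nearest point of $[t_-,t_+]$ to it. By (8) and the bounds at the endpoints, $t_0/(4m)\le G(x)\le2^ct_0$. Return $2^ct_0$.

(b) If $t\ge G(x)$, then $\xi^Ty+p(y)\ge-1$ for all $y$, so $\|\xi\|\le m+1$. By (7), the polynomial $P(y)=G(x+By)/t$ satisfies $\|P\|_1\le2^c$ and $\{P\le1\}\subset2^cQ$. In particular its minimizer $y^\circ$ lies in $2^cQ$. Then $P(y^\circ+\cdot)$ vanishes at zero and has norm at most $2^c$, so it is at most one on $2^{-c}Q$. Thus $B$ is a $c$-frame.

(c) Take $t$ from (a). The minimizer of $P$ lies in a known ball of radius $2^c$, on which $P$ is $2^c$-Lipschitz. The ellipsoid method [22, Section 3.2], or bisection if $n=1$, minimizes $P$ to accuracy $\varepsilon$ with $O(n^2\log(2^c/\varepsilon))$ values and gradients. Accuracy $2^{-c}$ suffices. $\square$

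Short steps alone give a length proportional to $\log(1/\alpha)$. To go faster, we show that the sublevel sets are nearly self-similar except around a few levels. The *defect* of a compact interval is the largest amount by which $V$ exceeds its chord over that interval.

**Lemma 2** (a) For each $\varepsilon>0$ there is a set $Z\subset\mathbb R$ of at most $n/\varepsilon$ points such that every compact interval $\mathcal I$ disjoint from $Z$ has defect at most $\varepsilon|\mathcal I|+c$.

(b) Let $[-h,h]$ have defect at most $\eta$, where $\eta\ge1$. From $c$-frames of $K_{-h}$ and $K_h$ one can compute $E$ and $W=\operatorname{diag}(w_i)$, with $w_i\in\{1/2,1/3,\dots,1/m\}$, such that $E2^{sW}$ is a $c\eta$-frame of $K_s$ for all $|s|\le h$.

*Proof:* Let $a<b$, and let $B_a,B_b$ be $c$-frames of $K_a,K_b$. They exist by Lemma 1(b). Gaussian elimination with complete pivoting gives $B_b^{-1}B_a=U_1\Sigma U_2$, where $\Sigma$ is positive diagonal. Up to permutations and signs, the $U_i$ are unit triangular with entries in $[-1,1]$, so $\|U_i^{\pm1}\|\le2^n$. Thus $B_bU_1\Sigma$ and $B_bU_1$ are $c$-frames of $K_a$ and $K_b$. Write them as $E2^{aW'}$ and $E2^{bW'}$, with $W'=\operatorname{diag}(w_i')$ real.

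Let $q(y)=G(x^\circ+Ey)=\sum_\nu q_\nu y^\nu$. By (6),
$$|q_\nu|\,2^{s(w'^T\nu-1)}\le2^c\tag{9}$$
for $s=a,b$, and therefore for all $s\in[a,b]$. It follows that $2^{-c}E2^{sW'}Q\subset K_s$ for these $s$. The function $\log\operatorname{vol}(E2^{sW'}Q)$ is affine in $s$ and lies within $c$ of the chord of $V$. Hence $V$ is never more than $c$ below one of its chords.

(a) The least concave majorant $\bar V$ of $V$ therefore satisfies $V\le\bar V\le V+c$. Convexity gives $K_s\subset K_{s+u}\subset2^uK_s$ for $u\ge0$, so the slopes of $\bar V$ lie in $[0,n]$. Let $Z$ consist of the finite numbers among $\sup\{s:\bar V'(s)\ge j\varepsilon\}$, $1\le j\le n/\varepsilon$, where $\bar V'$ is the right derivative. On an interval avoiding $Z$, the slope of $\bar V$ varies by at most $\varepsilon$. This proves (a).

(b) Take $[a,b]=[-h,h]$. The convex set $(E2^{sW'})^{-1}K_s$ contains $2^{-c}Q$ and has volume at most $2^{\eta+c}$. With any of its points, it contains the cones from that point over the coordinate sections of $2^{-c}Q$. So it lies in $2^{\eta+c}Q$, and $E2^{sW'}$ is a $c\eta$-frame.

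At $s=0$ this gives $q(2^{c\eta}e_i)\ge1$. Hence the coefficient of some $y_i^d$, $2\le d\le m$, has modulus at least $2^{-c\eta}$. Then (9) at $s=\pm h$ gives $h|dw_i'-1|\le c\eta$. Round each $w_i'$ to the nearest element $w_i$ of $\{1/2,\dots,1/m\}$. Since $h\|W-W'\|\le c\eta$, the frame property is preserved. $\square$

On a self-similar range, monomials of low weight nearly vanish in suitable coordinates centered at $x^\circ$. The next lemma solves for these coordinates. The resulting system is nonsingular however degenerate $\nabla^2F(x^\circ)$ is. Section 5 shows a small instance.

**Lemma 3** There is $c_0\le(nm)^C$ with the following property. Given $x$, $t\ge G(x)$, and $\ell\ge c_0$, put $s_0=\log t+\ell$ and $\Lambda=12m^2\ell$. A procedure using $c$ evaluations returns a point $x'$. If $[s_0-\ell,s_0+\ell]$ and $[s_0-\Lambda,s_0+\Lambda]$ have defect at most $\ell/c_0$, then $G(x')\le2^{-4\ell}t$.

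*Proof:* Divide $F$ by $2^{s_0}$, so that $s_0=0$ and $t=2^{-\ell}$. Put $\eta=\ell/c_0$ and $\delta=1/(3m^2)$. The numbers $c$ below do not depend on $c_0$. We choose $c_0$ so that each of the finitely many terms $c\eta$ is at most $\delta\ell/4$.

*Step 1: coordinates.* By Lemmas 1(b) and 2(b), compute $B,W$ such that $B2^{sW}$ is a $c\eta$-frame of $K_s$ for $|s|\le\ell$. Put
$$p(y)=F(x+By)-F(x)=\sum_\nu p_\nu y^\nu,\qquad u^\circ=B^{-1}(x^\circ-x).$$
The elements of $\{1/2,\dots,1/m\}$, and the distances between them, are at least $3\delta$. Since $x-x^\circ\in K_{-\ell}$, we have $\|2^{-sW}u^\circ\|\le2^{c\eta}$ for $|s|\le\ell$. Using (6) at $s=\pm\ell$ and translating, we get
$$|p_\nu|\le2^{c\eta-\ell|w^T\nu-1|},\qquad \|u^\circ\|\le2^{c\eta-3\delta\ell}.\tag{10}$$

Call $w^T\nu$ the *weight* of $y^\nu$. Put $k_i=\lceil3m^3w_i\rceil$. On polynomials of degree at most $m$, let $\Pi$ keep the monomials with $0<k^T\nu\le3m^3-m$ and drop the others. Kept monomials have weight at most $1-\delta$. Dropped nonconstant monomials have weight greater than $1-2\delta$. A value $(\Pi g)(z)$ costs only $c$ values of $g$, because it is a sum of coefficients of the univariate polynomial $g(\tau^{k_1}z_1,\dots,\tau^{k_n}z_n)$.

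Let $\mathcal L$ be the space of maps $v(y)=u+My$ with $M_{ij}=0$ unless $w_i>w_j$, and put $\|v\|=\max_Q\|v(y)\|$. Its dimension is at most $n^2$. For $v\in\mathcal L$, the operator $v^T\nabla$ lowers weights by at least $3\delta$.

*Step 2: a near solution exists.* We show that some $v^\circ\in\mathcal L$ satisfies
$$v^\circ(0)=u^\circ,\qquad\|v^\circ\|\le2^{c\eta-3\delta\ell},\qquad \big\|\Pi[p(y+v^\circ(y))]\big\|_1\le2^{c\eta-\delta\Lambda}.\tag{11}$$
For the analysis only, apply Lemma 2(b) to $[-\Lambda,\Lambda]$ and call the result $E,\tilde W$. Put $T=B^{-1}E$. Comparing the two frames at $s=0,\pm\ell$ gives
$$\|T^{-1}\|\le2^{c\eta},\qquad|T_{ij}|\le2^{c\eta-\ell|w_i-\tilde w_j|}.$$
Let $T_0$ keep only the entries of $T$ with $w_i=\tilde w_j$. Then $WT_0=T_0\tilde W$ and $\|T-T_0\|\le2^{c\eta-3\delta\ell}$. Consequently $\|T_0^{-1}\|\le2^{c\eta}$, and $ET_0^{-1}=B(I+X)$ with $\|X\|\le2^{c\eta-3\delta\ell}\le1/2$.

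Let $\pi$ keep only the entries of a matrix with $w_i\le w_j$. The contraction $Y\mapsto-\pi(X+XY)$ has a fixed point $Y$ with $\|Y\|\le1$. Then $(I+X)(I+Y)=I+M$, where $\pi(M)=0$ and $\|M\|\le2\|X\|$. Moreover,
$$B(I+M)2^{-\Lambda W}=E2^{-\Lambda\tilde W}\cdot T_0^{-1}\cdot\big(2^{\Lambda W}(I+Y)2^{-\Lambda W}\big).$$
The first factor on the right is a $c\eta$-frame of $K_{-\Lambda}$. The last has norm at most 2, because $Y=\pi(Y)$. By (6), the coefficient of $y^\nu$ in $G(x^\circ+B(I+M)y)$ therefore has modulus at most $2^{c\eta-\Lambda(1-w^T\nu)}$. For $v^\circ(y)=u^\circ+My$, this polynomial differs from $p(y+v^\circ(y))$ by a constant. This proves (11).

*Step 3: choosing the equations.* Given $v(y)=u+My$ in $\mathcal L$ with $\|v\|=1$, we show how to find $z\in3Q$, using $c$ evaluations, such that
$$|\Pi(v^T\nabla p)(z)|\ge2^{-c\eta}.\tag{12}$$
Pick $a\in\{0,e_1,\dots,e_n\}$ with $\|v(a)\|\ge1/(2n+1)$. Since $M$ is nilpotent, the solution of $\zeta'=v(\zeta)$, $\zeta(0)=a$, is the polynomial curve
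$$\zeta(\tau)=a+\sum_{j=1}^n\frac{\tau^j}{j!}M^{j-1}v(a).$$
It stays in $3Q$ for $\tau\in[0,1]$. Its linear coefficient is $v(a)$, so (4) gives $\max_{[0,\Theta]}\|\zeta\|\ge2^{-c}\Theta$ for all $\Theta\ge1$.

Put $\psi=p\circ\zeta$. Convexity and the frame property at $s=0$ give $p(y)\ge2^{-c\eta}\|y\|-3$, while $|\psi(0)|\le2^{c\eta}$. Hence, for some $\Theta\in[1,2^{c\eta}]$, there is $\tau\in[0,\Theta]$ with $\psi(\tau)-\psi(0)\ge1$. Thus $\|\psi'\|_1\ge\Theta^{-nm}$. Since $\psi'=(v^T\nabla p)\circ\zeta$, (4) shows that $|v^T\nabla p|\ge2^{-c\eta}$ at one of the points $\zeta(j/(nm))$, $0\le j\le nm$.

The terms of $v^T\nabla p$ dropped by $\Pi$ come from terms of $p$ that are linear or have weight greater than $1+\delta$. By (10), their sum has modulus at most $2^{c\eta-\delta\ell}$ on $3Q$. So the best of these $nm+1$ points satisfies (12).

Now take any basis $v_1,\dots,v_d$ of $\mathcal L$. At stage $i$, normalize $v_i$ and find $z_i$ satisfying (12) for it. Then subtract multiples of $v_i$ from each $v_j$, $j>i$, so that $\Pi(v_j^T\nabla p)(z_i)=0$. Define
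$$\Phi(v)=\big(\Pi[p(y+v(y))](z_i)\big)_{i=1}^d,\qquad J=\Phi'(0).$$
Then $(Jv)_i=\Pi(v^T\nabla p)(z_i)$. In the final basis, $J$ is triangular. Its entries have modulus at most $2^{c\eta}$, and its diagonal entries have modulus at least $2^{-c\eta}$. The basis vectors have norm one, so Cramer's rule shows that $J^{-1}:\mathbb R^d\to\mathcal L$ has norm at most $2^{c\eta}$.

*Step 4: solving them.* Iterate
$$v^{(0)}=0,\qquad v^{(j+1)}=v^{(j)}-J^{-1}\Phi(v^{(j)}).$$
By (10), the second derivative of $\Phi$ is bounded by $2^{c\eta}$ on the unit ball. Put $\rho=2^{-\delta\ell}\le1/2$ and $\Delta_j=\|v^{(j)}-v^\circ\|$, and note that $\delta\Lambda=4\ell$. By (11), $\Delta_0\le\rho^2$. Whenever $\Delta_j\le\rho^2$, we have
$$\Delta_{j+1}\le2^{c\eta}(\rho^2\Delta_j+2^{-4\ell})\le\rho\Delta_j+2^{-3\ell}\le\rho^2 .$$
So $\Delta_j\le3\cdot2^{-3\ell}$ for $j=9m^2$. Return $x'=x+Bv^{(j)}(0)$ for this $j$. The polynomial $G(x^\circ+B\,\cdot)$ has no constant or linear term. Hence (6) gives $G(x')\le2^{c\eta}\Delta_j^2\le2^{-5\ell}=2^{-4\ell}t$. $\square$

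A *long step with gain $\ell$* is Lemma 1(a) followed by Lemma 3.

We turn to the noise. By Markov's inequality and a union bound, with probability at least $1-\gamma$,
$$|\epsilon_k|\le\sigma\sqrt{\bar k/\gamma}\quad\text{for all }k\le\bar k.\tag{13}$$
The rest of the proof is deterministic on this event.

To estimate $f(z)=f(z)-f(0)$, choose a width $\omega\ge1$ and measure $f$ at $j\omega z$, $j=0,\dots,m$. Let $\chi$ be the polynomial of degree at most $m$ taking the $j$-th result at $j$. By Lagrange's formula,
$$|\chi(1/\omega)-\chi(0)-f(z)|\le2^c\sigma\sqrt{\bar k/\gamma}\,/\omega.\tag{14}$$
Thus $m+1$ measurements give $f(z)$ to any prescribed accuracy. However, the accuracy that a step needs is not known when it starts. The next lemma overcomes this.

Write a polynomial of degree at most $m$ that vanishes at zero as $r(z)=\sum_{j=1}^m\langle T_j,z^{\otimes j}\rangle$, with symmetric tensors $T_j$. Put $\|r\|_{\mathcal H}^2=\sum_j\|T_j\|_{\mathrm F}^2$. In this Hilbert space, $r(z)=\langle r,\kappa_z\rangle$, where $\kappa_z(x)=\sum_{j=1}^m(z^Tx)^j$.

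**Lemma 4** Let $\Delta>0$, and consider a deterministic procedure making at most $q$ evaluations. Using $(m+1)q^2$ measurements, one can supply answers that, on the event (13), are exact values of a single polynomial $F+r$ with $\|r\|_{\mathcal H}\le\Delta$.

*Proof:* Since $F-f$ is known, it suffices to treat $f$. Suppose that the answers $a_j$ at $z_1,\dots,z_i$ are values of $f+r_i$, where $r_i\in\operatorname{span}\{\kappa_{z_j}\}$ and $r_0=0$. For the next point $z$, use the Gram matrix to write $\kappa_z=\sum_j\theta_j\kappa_{z_j}+\phi$, with $\phi$ orthogonal to this span. Then
$$(f+r_i)(z)=\sum_j\theta_ja_j+\langle f,\phi\rangle,\qquad\langle f,\phi\rangle=f(z)-\sum_j\theta_jf(z_j).$$
If $\phi=0$, answer $\sum_j\theta_ja_j$ and keep $r_{i+1}=r_i$.

Otherwise use (14) to measure $f(z),f(z_1),\dots,f(z_i)$ afresh, so accurately that the error $\varepsilon$ in $\langle f,\phi\rangle$ satisfies $|\varepsilon|\le\Delta\|\phi\|_{\mathcal H}/q$. Answer with the resulting estimate of $(f+r_i)(z)$. Since $\phi(z_j)=0$ and $\phi(z)=\|\phi\|_{\mathcal H}^2$, all answers are values of $f+r_{i+1}$, where $r_{i+1}=r_i+\varepsilon\phi/\|\phi\|_{\mathcal H}^2$. The norm has grown by at most $\Delta/q$. $\square$

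We can now describe the rule. Put
$$A=12m^2+2,\qquad \varepsilon=\frac1{4Ac_0},\qquad N=\lceil\tau_1\rceil,\qquad \ell_j=2^j\ell_0,\qquad\theta=2^{-A\ell_N-4},$$
where $\ell_0\le(nm)^C$ is a sufficiently large integer. A *sweep* consists of

1. $A\ell_0+1$ short steps;
2. $A$ long steps with each of the gains $\ell_0,\ell_1,\dots,\ell_N$, in this order;
3. $A$ long steps with each of the gains $\ell_N,\dots,\ell_1,\ell_0$, in this order;
4. $A\ell_0+1$ short steps.

Each step is run by a separate use of Lemma 4 with $\Delta=\theta\mu/m^3$. Afterwards $F(x)-F(x')$ is measured to accuracy $\mu/4$, and $x'$ replaces $x$ if the result is at least $\mu/4$. Thus $G$ never increases, and every decrease of at least $\mu/2$ is accepted. **The rule stops after $\lfloor n/\varepsilon\rfloor+1$ sweeps.** Its length is at most $c\tau_1$.

To prove (5), consider one step and its polynomial $\tilde F=F+r$, with associated $\tilde G$ and $\tilde V$. We have
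$$\nabla^2F(z)\succeq2\mu\max\{1,\|z\|_2^{m-2}\}I,\qquad\|\nabla^2r(z)\|_2\le m^3\Delta\max\{1,\|z\|_2^{m-2}\},$$
so $\tilde F$ is strongly convex. Also $\mu\|z\|_2^m\le F(z)-f^*\le G(z)+2\mu R_*$, which gives $|r|\le\theta(G+2\mu R_*)$. Hence
$$|\tilde G-G|\le\theta(G+4\mu R_*).\tag{15}$$
For $t\ge2^{-A\ell_N}\mu R_*$, it follows that
$$\{G\le t/2\}\subset\{\tilde G\le t\}\subset\{G\le2t\},\qquad|\tilde V(\log t)-V(\log t)|\le n.\tag{16}$$

Let $Z$ be the set of Lemma 2(a) for $F$ and $\varepsilon$. Suppose that the current level $s=\log G(x)$ is at least $\log(\mu R_*)$. Then $\tilde G(x)$ is within a factor 2 of $G(x)$. By (16), a short step lowers $s$ by at least one.

Next suppose that $[s-A\ell,s+A\ell]$ avoids $Z$, and consider a long step with gain $\ell$. Since $\ell_0$ is large, $|\log t-s|\le\ell$, so this interval contains both intervals of Lemma 3. By Lemma 2(a) and (16), their defects for $\tilde V$ are at most $2A\varepsilon\ell+c\le\ell/c_0$. Therefore $\tilde G(x')\le2^{s-3\ell}$, and by (16) the step lowers $s$ by at least $\ell$.

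Let $s_{\rm end}$ be the logarithm of the right side of (5). Consider a sweep starting at $\bar s>s_{\rm end}$, and let $\underline s$ be the largest element of $Z\cup\{s_{\rm end}\}$ not exceeding $\bar s$. We claim that the sweep ends below $\underline s$.

Suppose not, and put $a=\bar s-s$ and $b=s-\underline s$ during the sweep. Then $a,b\ge0$ and $a+b\le\log(1/\alpha)\le\ell_N$. A long step with gain $\ell$ lowers $s$ by at least $\ell$ whenever $\min\{a,b\}>A\ell$.

- After part 1, we have $a>A\ell_0$.
- In part 2, as long as $a\le b$, the steps with gain $\ell_j$ turn $a>A\ell_j$ into $a>2A\ell_j$. Since $a\le\ell_N$, we have $a>b$ from the end of part 2 on.
- In part 3, the steps with gain $\ell_j$ therefore turn $b\le2A\ell_j$ into $b\le A\ell_j$.
- Part 4 then makes $b$ negative, a contradiction.

Each sweep thus passes a point of $Z$ or reaches $s_{\rm end}$. Since $|Z|\le n/\varepsilon$, (5) follows.

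If $\tau_2<\tau_1$, we instead apply (14) at $\tau_2$ unisolvent points, including $0$. With suitable widths, interpolation gives a polynomial $F+r$ with $\|r\|_{\mathcal H}\le\Delta$. By (15), its minimizer satisfies (5). This completes the proof of Theorem 1. $\square$

For Corollary 1, convexity gives $\|x_1-x^*\|_2\le\|\nabla f(x_1)\|_2/\lambda$ and $|\partial_if(x_1)|\le\max_\pm f(x_1\pm e_i)-f(x_1)$. Hence $2n$ uses of (14) yield a number $\bar R\ge R_*$. Apply the rule with $\alpha^2/\kappa$ and $\lambda\beta^2/\bar R$ in place of $\alpha$ and $\beta$, letting (13) cover all measurements. $\square$

## 4 Proofs of Theorems 2 and 3

*Proof of Theorem 2:* Let $x_1=0$, let the measurements be exact, and assume $\bar k<\frac m{n+m}\tau_2=\binom{n+m-1}{n}$. Take
$$f(x)=\|x\|_2^2+\|x\|_2^m+r(x),$$
where the $\tau_2$ coefficients of $r$ are independent $N(0,\varsigma^2)$ with $\varsigma=1/(8m^2\tau_2)\ge2^{-c}$. The event $\Omega=\{\|r\|_1\le m^{-2}\}$ has probability at least $7/8$. On $\Omega$ we have $\nabla^2f\succeq I$, $\|x^*\|_2\le1/4$, and $f(0)-f^*\le1$, and $\nabla f$ is $2^c$-Lipschitz on $Q$.

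Apply the rule to $(\beta/\alpha)f$. On $\Omega$, success implies $\|\hat x-x^*\|_2\le2\sqrt\alpha$. By fixing its random seed, we obtain a deterministic rule with
$$\mathbb P\big(\Omega,\ \|\hat x-x^*\|_2\le2\sqrt\alpha\big)>1/2.\tag{17}$$

Put $g_0=1$. For $1\le k\le\bar k$, a dimension count gives a polynomial $g_k$ of degree at most $m-1$ that vanishes at $z_1,\dots,z_k$ and has $\|g_k\|_1=1$. Let $g_{\bar k+1}(x)=e_1^T(x-\hat x)/(1+|e_1^T\hat x|)$. In every case, $g_{k+1}$ is determined by $y_1,\dots,y_k$.

Condition on $y_1,\dots,y_k$. Then $r$ is a fixed polynomial plus an isotropic Gaussian element of the space of polynomials vanishing at $z_1,\dots,z_k$. For $a\in Q$ and $\|u\|_2=1$, this space contains $g_k(x)\,u^T(x-a)$. That polynomial has norm at most $2n$ and gradient $g_k(a)u$ at $a$. So $\nabla f(a)$ has conditional covariance at least $(\varsigma g_k(a)/(2n))^2I$.

On $\Omega$, the inequality $\|x^*-a\|\le\varepsilon$ forces $\|\nabla f(a)\|\le2^c\varepsilon$, which has conditional probability at most $2^c|g_k(a)|^{-n}\varepsilon^n$. Hence, where $g_k\neq0$, the conditional law of $x^*$ restricted to $\Omega$ has density at most $2^c|g_k|^{-n}$.

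The Brudnyi–Ganzburg inequality [23] states that
$$\max_Q|g|\le(4n\operatorname{vol}Q/\operatorname{vol}S)^m\sup_S|g|$$
for $g$ of degree at most $m$ and $S\subset Q$ of positive measure. With (4), it gives $\operatorname{vol}\{a\in Q:|g_{k+1}(a)|<\rho\}\le2^c\rho^{1/m}$. Therefore, for some $c_1\le(nm)^C$ and any positive numbers $\rho_k$,
$$\mathbb P\big(\Omega,\ |g_k(x^*)|\ge\rho_k,\ |g_{k+1}(x^*)|<\rho_{k+1}\big)\le2^{c_1}\rho_k^{-n}\rho_{k+1}^{1/m}.$$
Choose $\log(1/\rho_k)=(c_1+2)(2nm)^k$. The right side is then at most $4^{-k-1}$, and these bounds sum to at most $1/3$. Since $g_0\ge\rho_0$, (17) shows that, with positive probability,
$$\rho_{\bar k+1}\le|g_{\bar k+1}(x^*)|\le2\sqrt\alpha .$$
Taking logarithms twice gives $\tau_1\le(\bar k+C)\log(2nm)$. $\square$

For Theorem 3, let $\mathcal F_1$ be the set of univariate $\varphi$ such that $x\mapsto\varphi(e_1^Tx)$ belongs to $\mathcal F$. It is an invariant class on $\mathbb R$. Singular affine substitutions are limits of invertible ones, so $\mathcal F_1$ contains the restrictions of members of $\mathcal F$ to all lines. By Riemann sums, it is closed under integration of $\varphi(ax+b)$ against nonnegative continuous weights on compact intervals or rectangles.

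A function that is a polynomial of degree at most $m$ on every line is itself such a polynomial. Hence, for every $m$, some member of $\mathcal F_1$ is not a polynomial of degree at most $m$.

**Lemma 5** There are $u,v\in\mathcal F_1$ such that $u-v$ is bounded and nonconstant.

*Proof:* A nonconstant convex function on $\mathbb R$ takes positive values, so $\mathcal F_1$ contains the positive constants. There are two cases.

*Case 1: for some integer $N\ge1$, every positive even $\varphi\in\mathcal F_1$ satisfies $\varphi(2x)\le2^N\varphi(x)$ for all $x>0$.* Applying this to $\varphi(x)+\varphi(-x)+\text{const}$ shows that every member of $\mathcal F_1$ is $O(|x|^N)$ at infinity. Choose $\varphi\in\mathcal F_1$ that is not a polynomial of degree at most $N$. For $\chi\in C_c^\infty(\mathbb R^2)$, put
$$\psi(x)=\iint\varphi(ax+b)\,\partial_b^N\chi(a,b)\,da\,db .$$
Splitting the weight into its positive and negative parts gives $\psi=u-v$ with $u,v\in\mathcal F_1$. Since $\partial_a\varphi(ax+b)=x\,\partial_b\varphi(ax+b)$ in the sense of distributions,
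$$x^N\psi(x)=\iint\varphi(ax+b)\,\partial_a^N\chi\,da\,db=O(|x|^N).$$
Thus $\psi$ is bounded. Also $\psi'(0)=-\iint a\,\varphi(b)\,\partial_b^{N+1}\chi\,da\,db$. This is nonzero for a suitable $\chi$, because $\varphi^{(N+1)}$ is a nonzero distribution.

*Case 2: for every $N$ there are a positive even $\varphi\in\mathcal F_1$ and $X>0$ with $\varphi(X/2)>2^N\varphi(X/4)$.* We use a rescaling of the Pólya peak type. Let $x_0$ maximize $\varphi(x)(X-x)^N$ on $[0,X]$. Since $\varphi$ is nondecreasing there, $X/4<x_0<X$. The function
$$\varphi_N(y)=\varphi\big(x_0+y(X-x_0)/N\big)/\varphi(x_0)$$
lies in $\mathcal F_1$ and equals one at zero. It satisfies $0<\varphi_N(y)\le(1-y/N)^{-N}$ for $-N/3\le y<N$. By convexity, a subsequence converges pointwise to some $\varphi_\infty\in\mathcal F_1$.

The function $h(y)=\varphi_\infty(y)\exp(-y)$ is continuous, with $0\le h\le1$ and $h(0)=1$. Whether or not $h$ is integrable,
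$$\frac{\int_{-T}^T\varphi_\infty(x+b)\exp(-b)\,db}{\int_{-T}^Th}=\exp(x)\,\frac{\int_{x-T}^{x+T}h}{\int_{-T}^Th}\longrightarrow\exp(x)\qquad(T\to\infty).$$
So $\exp(ax)\in\mathcal F_1$ for every real $a$.

Let $w(a)=\frac1{2\pi}\int\exp(-iat-t^4)\,dt$. This function is real, and shifting the contour shows that it decays faster than every exponential. The entire function $\int\exp(az)w(a)\,da$ equals $\exp(-z^4)$ on the imaginary axis, and hence everywhere. Splitting $w$ into its positive and negative parts gives $\exp(-x^4)=u(x)-v(x)$ with $u,v\in\mathcal F_1$. $\square$

*Proof of Theorem 3:* We may assume $x_1=0$. Take $\psi=u-v$ from Lemma 5. After a translation, $u$ and $v$ are differentiable at zero and $\psi'(0)\ne0$. Put
$$f_\pm(x)=u(\pm x)+v(\mp x).$$
These functions belong to $\mathcal F_1$, their difference is bounded, and $f_\pm'(0)=\pm\psi'(0)$.

The function $u$ is not affine, since otherwise $-\psi$ would be convex, bounded, and nonconstant. Thus $u(x)+u(-x)$ is coercive, and so are $f_\pm$. Dilate the variable so that their minimizers lie in $[-1,1]$, and scale the values so that $f_\pm(0)-\min f_\pm=2\beta$. Then $|f_+-f_-|\le M\beta$, where $M$ depends only on $\mathcal F$.

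Regard $f_\pm$ as functions of the first coordinate. Success in (3) implies $f_\pm(\hat x)<f_\pm(0)$. So the sign of $e_1^T\hat x$ tests $f_+$ against $f_-$, with both error probabilities at most $\gamma$. By the chain rule, the Kullback–Leibler divergence between the two experiments is at most $\bar kM^2\beta^2/(2\sigma^2)$. The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ [24, Chapter 2]. This proves the theorem with $a_{\mathcal F}=2/M^2$. $\square$

## 5 Numerical Example

Take $n=100$, $m=20$, and $\alpha=10^{-100}$. Then $\tau_1\approx8.4$, whereas identifying the objective would involve $\tau_2\approx2.9\times10^{22}$ coefficients. Squaring $\alpha$ adds one to $\tau_1$, and changing $\beta$, $\gamma$, or $\sigma$ leaves the length unchanged. These figures do not include the factor $(nm)^C$.

To see how a long step works, consider
$$p(y)=(y_1+ay_2-b_1)^2+(y_2-b_2)^4 .$$
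Its Hessian is singular at the minimizer, and each Newton step multiplies the error in $y_2$ by $2/3$. Here $w=(1/2,1/4)$, and $\mathcal L$ consists of the maps $v(y)=(u_1+M_{12}y_2,\ u_2)$. The projection $\Pi$ keeps, among others, the monomials $y_1$, $y_1y_2$, and $y_2^3$. Their coefficients in $p(y+v(y))$ are
$$2(u_1+au_2-b_1),\qquad2(M_{12}+a),\qquad4(u_2-b_2).$$
Setting these to zero gives a nonsingular system. Its solution yields both the minimizer and the flat direction.

## 6 Concluding Remarks

We have shown that an invariant class of convex objectives has a noise-independent stopping rule exactly when it consists of polynomials of bounded degree. For $\mathcal P_m$ we have found the optimal length up to a factor polynomial in the dimension and the degree.

The rule is not the classical FDSA recursion. It relies on exact real arithmetic and on very wide differences. Such differences are allowed by the unconstrained measurement model of [2], but may be impossible on a physical plant. We have not tried to reduce the exponent $C$, which is large. The sharp dependence on $n$ and $m$ remains open.
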